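# Estimating Trajectories at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve $f:[0,1]\to\mathbb R^d$, $d\ge2$, is sampled at the points $j/n$. The values are perturbed by independent isotropic Gaussian errors, and their order is lost. Put $h_n=\log\log n/\log n$. Suppose that $f'$ does not vanish and that $f$ is continuously differentiable ($\beta=1$) or of Hölder class $C^\beta$, $\beta>1$. We show that the trajectory $f([0,1])$ can be estimated with Hausdorff error $O(h_n^{(\beta+2)/3})$ with probability one. The variance need not be known, and the curve may cross, touch or retrace itself. For an arbitrary Lipschitz curve the error is $O((\log\log n)^2/\log n)$. For a fixed positive variance, both rates are minimax over the corresponding classes when the bounds defining these classes are large enough.

*Key words and phrases.* Unlabelled data, trajectory estimation, deconvolution, Hausdorff distance, minimax rate.

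## 0. Introduction

Let $f$ map $[0,1]$ into $\mathbb R^d$, $d\ge2$, and let
$$Z_{n,j}=f(j/n)+\sigma e_{n,j},\qquad j=1,\dots,n,\tag{0.1}$$
where $e_{n,1},\dots,e_{n,n}$ are independent standard normal vectors. Only the unordered collection of the $Z_{n,j}$ is observed. We wish to estimate the trajectory $L_f=f([0,1])$ in the Hausdorff distance $d_H$.

Chow (1987) posed this problem for $d=2$ and known $\sigma$. For continuously differentiable $f$ with nonvanishing derivative, his main theorem yields sets that, almost surely for large $n$, contain $L_f$ and lie within $(\log n)^{-1/12+\epsilon}$ of it. When $f'$ may vanish he proved consistency without a rate. He also asked whether $\sigma$ has to be known.

Later work treats independent, identically distributed observations. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) obtained the rate $(\log n)^{-1/2+\epsilon}$ for manifolds of positive reach, and a lower bound $1/\log n$ that uses unbounded manifolds. The best rate known to us for general compact supports is $(\log\log n)^{2+\epsilon}/\log n$, due to Capitao-Miniconi, Gassiat and Lehéricy (2023). They assume a lower bound on the mass of small balls and an identifiability condition, and they allow an unknown error law. Fefferman, Ivanov, Lassas and Narayanan (2023) give an algorithm for manifolds all of whose points are uniformly exposed, and Lo and Khoo (2024) use moments for piecewise linear curves. For real monotone $f$, Rigollet and Weed (2019) showed that the minimax $\ell_p$ rate from unlabelled data is
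$$h_n=\log\log n/\log n .$$

Here we determine the optimal rates in Chow's model, and attain them without knowing $\sigma$. Under his hypotheses on $f$ the rate is $h_n$. For $C^\beta$ curves with speed bounded below it is $h_n^{(\beta+2)/3}$, which is faster than $1/\log n$ for every $\beta>1$. No reach or transversality condition is imposed. Without a lower bound on the speed, the rate is $(\log\log n)^2/\log n$ for every $\beta\ge1$. The lower bounds hold for fixed $\sigma>0$ over sufficiently large classes, which are defined in Section 2.

The exponent $(\beta+2)/3$ is caused by the two ends of the curve, which may nearly meet. It is related to the exponent $1/(2p-1)$ for resolving $p$ colliding point sources, with $p=2$ [Akinshin, Batenkov and Yomdin (2015); Batenkov, Goldman and Yomdin (2021)]. Most of our work goes into showing that curvature, varying speed and other branches passing nearby cannot make matters worse.

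## 1. Preliminary results on polynomials and mixtures

We write $G$ for a standard normal vector and $N_s$ for the law of $\sqrt s\,G$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement in which they occur.

(a) Let $\|P\|$ be the sum of the absolute values of the coefficients of a scalar or vector polynomial $P$. For scalar polynomials, $\|PQ\|\le\|P\|\|Q\|$. When the degrees are bounded, compactness gives $\|PQ\|\ge c\|P\|\|Q\|$, and also $\|\,|V|^2\|\asymp\|V\|^2$ for real vector polynomials $V$.

(b) Let $P$ have degree at most $m\ge1$ and let $0\le\tau\le R$. The polynomial $P^\tau(z)=\mathbb EP(z+i\tau G)$ satisfies
$$P^\tau*N_{\tau^2}=P,\qquad \|P^\tau\|\le\mathbb E(1+\tau|G|)^m\|P\|\le(C\sqrt m)^m\|P\|.\tag{1.1}$$
If $\lambda=\mu*N_s$, where $s>0$ and $\mu$ is a probability measure on the ball $B(0,R)$, then
$$\|\partial^\alpha P\|_{L^2(\lambda)}\le(m/s)^{|\alpha|/2}\|P\|_{L^2(\lambda)},\qquad \|P\|\le C^m(m+1/s)^{m/2}\|P\|_{L^2(\lambda)}.\tag{1.2}$$
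To see this for a point mass at $a$, expand $P$ in the orthonormal Hermite polynomials $(\alpha!)^{-1/2}\mathbb E((z-a)/\sqrt s+iG)^\alpha$. Differentiation in $z_j$ lowers $\alpha_j$ by one and multiplies by $\sqrt{\alpha_j/s}$. There are at most $C^m$ of these polynomials, each of norm at most $C^m(m+1/s)^{m/2}$. For general $\mu$, square the two inequalities and integrate over $a$.

(c) Let $\Pi_i$ be the Legendre polynomial of degree $i$, transferred to an interval of length $\rho$ in $[-1,1]$. On this interval it is bounded by one and orthogonal to all polynomials of lower degree. To the right of the interval $\Pi_i\ge1$, and to the left $(-1)^i\Pi_i\ge1$. Also $\|\Pi_i\|\le C_i\rho^{-i}$.

(d) Call a function in the Schwartz space $\mathcal S(\mathbb R)$ *band-limited* if its Fourier transform is supported in $[-1,1]$. Fix an integer $N\ge1$.

*For every $\phi\in\mathcal S$ and every set $X$ of at most four points, there is a band-limited $\psi$ such that $\int\psi F=\int\phi F$ for every piecewise polynomial $F$ of degree less than $N$ with breakpoints in $X$. If $\phi$ stays in a bounded subset of $\mathcal S$, so does $\psi$, uniformly in $X$.*

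Indeed, a smooth frequency cutoff equal to one near zero gives $\phi=\phi_1+H^{(N)}$, with $\phi_1$ band-limited and $\phi_1,H$ bounded in $\mathcal S$. By integration by parts, $\int H^{(N)}F$ depends on $H$ only through its derivatives of order less than $N$ on $X$. It suffices to match these by a band-limited function.

Suppose first that $H$ is supported in $[-1,1]$. Fix a real band-limited $K$ without zeros in $[-2,2]$, and put
$$K_X(x)=K(x)\prod_{a\in X,\ |a|>2}(1-x/a)^N .$$
Since $|K_X|\ge c$ on $[-1,1]$, the function $H/K_X$, extended by zero, has $C^{4N}$ norm at most $C\|H\|_{C^{4N}}$. Let $q$ be its Hermite interpolant at the points of $X\cap[-2,2]$, each taken $N$ times. Newton's formula gives $\|q\|\le C\|H\|_{C^{4N}}$, however close the points are. Then $K_Xq$ is band-limited and has the required derivatives.

For general $H$, use a partition of unity formed by the integer translates of one smooth function, and translate this construction. The $C^{4N}$ norms of the pieces decrease faster than any power of their distance from zero. The resulting series therefore converges in $\mathcal S$, with uniform bounds.

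(e) Fix an integer $\ell\ge1$, and let $\mathrm{Ch}_j$ be the Chebyshev polynomials. For $m\ge1$ define
$$K_m(x,\zeta)=\frac{(1-x^2)_+^{\ell+1/2}}{\pi(1-\zeta^2)^{\ell+1}}\Big(1+2\sum_{j=1}^{m+2\ell+2}\mathrm{Ch}_j(x)\mathrm{Ch}_j(\zeta)\Big).$$
The Chebyshev expansion of $(1-x^2)^{\ell+1}q(x)$ shows that $\int K_m(x,\zeta)q(x)\,dx=q(\zeta)$ when $\deg q\le m$.

Put $x=\cos\theta$. By induction on $i\le\ell$, the $i$th $x$-derivative of $\sin^{2\ell+1}\theta\cos j\theta$ is $\sin^{2\ell+1-2i}\theta$ times a trigonometric polynomial of degree at most $j+i$, bounded by $C(1+j)^i$. The recurrence for $\mathrm{Ch}_j$ gives $|\mathrm{Ch}_j(\zeta)|\le(1+2|\zeta|)^j$. Hence $K_m(\cdot,\zeta)\in C^\ell(\mathbb R)$ and
$$|\partial_x^iK_m(x,\zeta)|\le Cm^{i+1}(1+2|\zeta|)^m,\qquad i\le\ell,\tag{1.3}$$
for complex $\zeta$ with $|\zeta|\le\frac12$ or $3\le|\zeta|\le7$.

Let $v$ be bounded and supported in $[-r,r]$, and let $2r\le\rho\le\frac12$. The function $S_mv=\int K_m(\cdot,\zeta)v(\zeta)\,d\zeta$ is supported in $[-1,1]$ and has the same moments as $v$ up to order $m$. If $v$ is orthogonal to the polynomials of degree less than $p$, where $p\ge0$, then Cauchy's estimates on $|\zeta|=\rho$ give
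$$\|(S_mv)^{(i)}\|_\infty\le Cm^{i+1}e^{2m\rho}(r/\rho)^p\|v\|_{L^1},\qquad i\le\ell .\tag{1.4}$$
The constants in (1.3) and (1.4) depend only on $\ell$.

(f) [Han and Niles-Weed (2024), Theorem 1.2(1), with the $\chi^2$ capacity bounded by the $\chi^2$ diameter.] Let $P_1,\dots,P_n$ be probability measures with average $\bar P$ and with $\chi^2(P_i\|P_j)\le\Delta<1$ for all $i,j$. Draw one observation from each, independently, and permute them uniformly at random. The resulting law $P^*$ satisfies
$$\chi^2(P^*\|\bar P^{\otimes n})\le10\Delta^2/(1-\Delta).$$

## 2. Statements of the main results

For $\beta>0$ put $\ell=\lceil\beta\rceil$. Let $\|f\|_\beta$ be the largest of the supremum norms of $f,\dots,f^{(\ell-1)}$ and the Hölder constant of $f^{(\ell-1)}$ with exponent $\beta-\ell+1$. Thus $\|f\|_1$ is the Lipschitz norm. Let $\mu_f$ be the image under $f$ of Lebesgue measure on $[0,1]$.

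For $\beta\ge1$ and $R\ge1$ put $\mathcal H(\beta,R)=\{f:\|f\|_\beta\le R\}$. Let $\mathcal F(\beta,R)$ consist of the continuously differentiable $f\in\mathcal H(\beta,R)$ with $\min|f'|\ge1/R$. When $\beta=1$ we also require of $f\in\mathcal F(1,R)$ that
$$\mu_f(B(z,r))\le Rr\quad\text{for all }z\text{ and }r>0.\tag{2.1}$$
Every continuously differentiable $f$ with nonvanishing derivative lies in $\mathcal F(1,R)$ for some $R$. Indeed, $[0,1]$ splits into finitely many intervals on each of which one coordinate of $f'$ stays away from zero. The case $\beta=1$ therefore covers exactly the curves of Chow's main theorem.

The following heuristic, which is not used in the proofs, explains the rate. The data determine about $1/h$ moments of $\mu_f$ in each variable, where $h=h_n$, and so show $\mu_f$ at resolution $h$. Its density along the curve has smoothness $\beta-1$, which allows a mass $h^\beta$ to be moved on an interval of length $h$.

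Now let the two ends face each other across a gap of length $\varepsilon$, with speeds in the ratio $3:1$. Replacing the gap by a suitably placed overlap changes the density by the pattern $(1,-2,1)$ on three intervals of length $\varepsilon$. At resolution $h$ this looks like a mass $\varepsilon^3/h^2$. It can be concealed when $\varepsilon^3\le h^{\beta+2}$.

To define the estimator, let $\mathcal G=\mathcal F(\beta,R)$ if $\beta>1$ and $\mathcal G=\mathcal H(1,R)$ if $\beta=1$. Put
$$k=2\big\lfloor 1/(20(\beta+2)h_n)\big\rfloor .$$
Say that $g\in\mathcal G$ is *accepted* if, for some $\tau\in[0,R]$,
$$\max_{|\alpha|\le k}\Big|\frac1n\sum_{j=1}^nZ_{n,j}^\alpha-\int z^\alpha\,d(\mu_g*N_{\tau^2})\Big|\le n^{-1/4}.\tag{2.2}$$
Let $T_n(\beta,R)$ be the union of the trajectories of the accepted curves, or $\{0\}$ if there are none. It uses neither the labels nor $\sigma$. It is a measurable random compact set, because $\mathcal G\times[0,R]$ is compact for uniform convergence and (2.2) is a closed condition.

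**THEOREM 1.** *Let $\beta\ge1$ and $R\ge1$. There are $C$ and $n_0$, depending only on $d,\beta,R$, such that for all $n\ge n_0$, $f\in\mathcal F(\beta,R)$ and $\sigma\in[0,R]$,*
$$\mathbb P\Big(L_f\subseteq T_n(\beta,R)\subseteq\big\{z:\operatorname{dist}(z,L_f)\le Ch_n^{(\beta+2)/3}\big\}\Big)\ge1-n^{-2}.$$
*In particular, with probability one both inclusions hold for all large $n$.*

The next result allows $f'$ to vanish.

**THEOREM 2.** *Let $R\ge1$. There are $C$ and $n_0$, depending only on $d,R$, such that for all $n\ge n_0$, $f\in\mathcal H(1,R)$ and $\sigma\in[0,R]$,*
$$\mathbb P\Big(L_f\subseteq T_n(1,R)\subseteq\Big\{z:\operatorname{dist}(z,L_f)\le C\frac{(\log\log n)^2}{\log n}\Big\}\Big)\ge1-n^{-2}.$$

Neither rate can be improved, even if $\sigma$ is known.

**THEOREM 3.** *Let $\beta\ge1$ and $\sigma>0$. There are $c,R_0>0$, depending only on $d,\beta,\sigma$, such that for $R\ge R_0$ and all large $n$, every estimator $\hat L$ based on the unlabelled data satisfies*
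$$\sup_{f\in\mathcal F(\beta,R)}\mathbb P\big(d_H(\hat L,L_f)\ge ch_n^{(\beta+2)/3}\big)\ge\tfrac14,\tag{2.3}$$
$$\sup_{f\in\mathcal H(\beta,R)}\mathbb P\Big(d_H(\hat L,L_f)\ge c\frac{(\log\log n)^2}{\log n}\Big)\ge\tfrac14.\tag{2.4}$$

We have $\mathcal H(\beta,R)\subseteq\mathcal H(1,R)$, and the error of $T_n$ never exceeds $2R$. Hence, for $R\ge\max(R_0,\sigma)$, the two rates are the exact orders of the minimax expected error over $\mathcal F(\beta,R)$ and $\mathcal H(\beta,R)$.

The bound $R$ need not be known. Put $\hat T_n(\beta)=T_n(\beta,\hat R)$, where $\hat R$ is the least positive integer at which some curve is accepted, or $1$ if there is none.

**COROLLARY 4.** *Let $\sigma\ge0$ be arbitrary. If $f$ is continuously differentiable, $\|f\|_\beta<\infty$ and $f'$ does not vanish, then with probability one*
$$d_H(\hat T_n(\beta),L_f)=O(h_n^{(\beta+2)/3}).$$
*If $f$ is merely Lipschitz, then $d_H(\hat T_n(1),L_f)=O((\log\log n)^2/\log n)$ with probability one.*

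The set $\hat T_n(1)$ depends on the data alone, so this answers Chow's question about $\sigma$. Sections 3, 4 and 5 contain the proofs of the three theorems, and the corollary is proved in Section 4.

## 3. Proof of Theorem 1

For $0<h<1$, call two curves $f,g$ *$h$-close* if there are $s_f,s_g\in[0,h^{\max(3,\beta+1)}]$ such that the characteristic functions of
$$\lambda_f=\mu_f*N_{s_f}\quad\text{and}\quad\lambda_g=\mu_g*N_{s_g}$$
differ by at most $e^{-1/h}$ on $B(0,2/h)$. We use three lemmas.

**LEMMA 3.1.** *For large $n$, uniformly in $f\in\mathcal G$ and $\sigma\in[0,R]$, the true curve is accepted with probability at least $1-n^{-2}$.*

**LEMMA 3.2.** *For large $n$, any two accepted curves are $h$-close with $h=C/k$.*

**LEMMA 3.3.** *If $f\in\mathcal F(\beta,R)$ and $g\in\mathcal G$ are $h$-close, then $d_H(L_f,L_g)\le Ch^{(\beta+2)/3}$.*

If $f$ is accepted, then $L_f\subseteq T_n$ by definition. By Lemmas 3.2 and 3.3, every accepted trajectory is then within Hausdorff distance $Ch_n^{(\beta+2)/3}$ of $L_f$. Theorem 1 follows from Lemma 3.1 and the Borel–Cantelli lemma.

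In proving the lemmas we use that, for large $n$,
$$k^{(\beta+2)k}\le n^{1/10},\qquad C^k=n^{o(1)},\qquad(C\sqrt k)^k\le n^{1/60+o(1)}.\tag{3.1}$$

**PROOF OF LEMMA 3.1.** Take $\tau=\sigma$ and $|\alpha|\le k$. The function $t\mapsto\mathbb E(f(t)+\sigma G)^\alpha$ has Lipschitz constant at most $(C\sqrt k)^k$. The difference in (2.2) therefore has expectation $O(n^{-1/2})$.

Also $\mathbb E|Z_{n,j}^\alpha|^{16}\le(C\sqrt k)^{16k}$. By the Marcinkiewicz–Zygmund and Markov inequalities, the empirical moment deviates from its mean by more than $n^{-1/4}/2$ with probability at most $Cn^{-4}(C\sqrt k)^{16k}\le n^{-3}$. There are at most $(k+1)^d$ indices $\alpha$. □

**PROOF OF LEMMA 3.2.** Let $f,g$ be accepted with $\tau_f\ge\tau_g$, say. Put $s=\tau_f^2-\tau_g^2$ and $\lambda=\mu_f*N_s$. Applying (2.2) to the monomials of $P^{\tau_g}$, and using (1.1) and (3.1), we get
$$\Big|\int P\,d(\lambda-\mu_g)\Big|\le n^{-1/5}\|P\|,\qquad\deg P\le k.\tag{3.2}$$

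We first show that
$$s\le Ck^{-\max(3,\beta+1)}.\tag{3.3}$$
The idea of detecting excess variance by a polynomial that vanishes on the support comes from finite mixtures [Lindsay (1989); Wu and Yang (2020)].

We may assume $s\ge k^{-\beta-2}$. Let $m=k/2$. For real $Q$ of degree at most $m$, (1.2) and (3.1) give $\|Q^2\|\le n^{1/10}\|Q\|^2_{L^2(\lambda)}$. By (3.2), the norms of $Q$ in $L^2(\lambda)$ and $L^2(\mu_g)$ differ by at most a factor of two.

There is a real polynomial $P\ne0$ of degree at most $m$ with a zero within $\delta=C\min(k^{-2},k^{-\beta})$ of every point of $L_g$. Indeed, since $d\ge2$, the space of polynomials of degree at most $m$ has dimension greater than $m^2/2+1$.

- If $\beta\le2$, make $P\circ g$ vanish at $\lfloor m^2/2\rfloor$ equally spaced points.
- If $\beta>2$, Jackson's theorem gives a polynomial curve $g^*$ of degree at most $m/2$ within $Ck^{-\beta}$ of $g$. The identity $P\circ g^*=0$ imposes at most $m^2/2+1$ linear conditions.

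Taylor's formula now gives $|P|\le\sum_{\alpha\ne0}\delta^{|\alpha|}|\partial^\alpha P|/\alpha!$ on $L_g$. With (1.2),
$$\tfrac12\|P\|_{L^2(\lambda)}\le\|P\|_{L^2(\mu_g)}\le2\big(e^{d\delta\sqrt{m/s}}-1\big)\|P\|_{L^2(\lambda)}.$$
Thus $s\le Ck\delta^2\le C\min(k^{-3},k^{1-2\beta})$, which implies (3.3).

It follows that $\int|z|^k\,d\lambda\le C^k$. Apply (3.2) to the Taylor polynomial of $e^{i\langle\xi,z\rangle}$ of degree $k-1$. The characteristic functions of $\lambda$ and $\mu_g$ then differ by at most
$$n^{-1/5}e^{\sqrt d|\xi|}+2(C|\xi|)^k/k!.$$
This is at most $e^{-k}$ for $|\xi|\le ck$, if $c$ is small and $n$ is large. Take $s_f=s$, $s_g=0$ and $h=C/k$ with $C$ large. □

**PROOF OF LEMMA 3.3 FOR $\beta=1$.** We may assume that $h$ is small. Let $\varphi$ be the square of the characteristic function of a smooth even density supported in $B(0,\frac12)$. For an integer $m\ge1$, the nonnegative function $\varphi_m(z)=\varphi(z/(mh))^m$ is the characteristic function of a law on $B(0,1/h)$. Hence $\varphi_m\ge\frac12$ on $B(0,h)$, and for all $z$
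$$\Big|\int\varphi_m(\cdot-z)\,d(\lambda_f-\lambda_g)\Big|\le e^{-1/h}.\tag{3.4}$$
If $z\in L_g$, the Lipschitz bound gives $\mu_g(B(z,h/2))\ge ch$. Since $s_g\le h^3$,
$$\int\varphi_m(\cdot-z)\,d\lambda_g\ge ch,\qquad z\in L_g,\tag{3.5}$$
with $c$ independent of $m$. The same holds for $f$.

Take $m=1$. By (2.1), every ball of radius $h$ has $\lambda_f$-measure at most $Rh$. The rapid decay of $\varphi$ gives $\int\varphi_1(\cdot-z)\,d\lambda_f\le Ch$ for all $z$. By (3.4), every ball of radius $h$ has $\lambda_g$-measure at most $Ch$ as well. For either measure, the complement of $B(z,Mh)$ therefore contributes at most $Ch/M$ to the integral of $\varphi_1(\cdot-z)$.

If a point $z$ of one trajectory were farther than $(M+1)h$ from the other, (3.4) and (3.5) would give
$$ch\le Ch/M+\mathbb P(|G|\ge h^{-1/2})+e^{-1/h}.$$
This is false for a large constant $M$. □

**PROOF OF LEMMA 3.3 FOR $\beta>1$.** The hypotheses are now symmetric in $f$ and $g$. If the lemma fails, there is a sequence of $h$-close pairs and of points $z\in L_g$ with
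$$\operatorname{dist}(z,L_f)/h^{(\beta+2)/3}\to\infty .$$
Necessarily $h\to0$. We suppress the index and pass to subsequences freely. Limits refer to this sequence, and constants may depend on the sequence but not on the index. Translate each pair so that $z=0$.

*Step 1. Decomposition into branches.* Extend $f$ and $g$ to $[-1,2]$ by their Taylor polynomials at the endpoints. We may assume that they converge in $C^1$. The limits have nonvanishing derivatives on $[0,1]$, so they have finitely many zeros there. Choose orthogonal coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ in which the velocity at each such zero has nonzero $x$-component.

Take small disjoint parameter intervals around the zeros of each limit. For a small fixed $r$, and far enough along the sequence, the remaining parameters in $[0,1]$ are mapped outside $B(0,r)$. Each of the intervals gives a graph $y=u_j(x)$ over $[-r,r]$, with $u_j(0)\to0$. We call these graphs *branches*.

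On $B(0,r)$, the measure $\mu_g-\mu_f$ is the sum of the images of $1_{I_j}(x)w_j(x)\,dx$ under $x\mapsto(x,u_j(x))$. Here $w_j=|dt/dx|$ for a branch of $g$, and $w_j=-|dt/dx|$ for a branch of $f$. The set $I_j$ is a closed half-line if the branch comes from a zero at $t=0$ or $t=1$, and is $\mathbb R$ otherwise. We call the endpoints of the half-lines *knots*. There are at most four. The norms $\|u_j\|_\beta$ and $\|w_j\|_{\beta-1}$ are bounded, and $|w_j|\ge c$.

Now dilate space by $1/h$ and multiply both measures by $1/h$. Denote the results by $\mu$ (for $f$) and $\nu$ (for $g$). We keep the letters $u_j,w_j,I_j$ for the dilated objects. Put $\eta=h^{\beta-1}$. After convolution with normal laws of variance at most $\eta$, the Fourier transforms of $\mu$ and $\nu$ differ by at most $h^{-1}e^{-1/h}$ on $B(0,2)$. By our assumption we can choose $\varepsilon$ with
$$\operatorname{dist}(0,\operatorname{supp}\mu)\ge\varepsilon,\qquad\varepsilon\to0,\qquad\varepsilon^3/\eta\to\infty.\tag{3.6}$$

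Let $U_j$ and $W_j$ be the Taylor polynomials at zero of $u_j$ and $w_j$, of degrees $\ell-1$ and $\ell-2$. For $|x|\le r/h$,
$$|u_j(x)-U_j(x)|\le C\eta|x|^\beta,\qquad|w_j(x)-W_j(x)|\le C\eta|x|^{\beta-1}.\tag{3.7}$$
We have $\|U_j'\|=O(1)$ and $\|U_j\|=O(1/h)$. We may assume that each $W_j$ tends to a nonzero constant, and that each knot has a limit in $[-\infty,\infty]$. Call a knot *central* if its limit is zero. Fix $\theta\in(0,1)$ such that the limits of the other knots lie outside $[-\theta,\theta]$.

*Step 2. A testing inequality.* Let $P(x,y)$ be polynomials of bounded degree and let $\sqrt\eta\le\delta\le1$, both varying along the sequence. Suppose that
$$\|P(x,U_j(x)+\delta y)\|=O(1)\quad\text{for every }j.\tag{3.8}$$
We claim that, uniformly for $\phi$ in a bounded subset of $\mathcal S$,
$$\sum_j\int_{I_j}\phi(x)P(x,U_j(x))W_j(x)\,dx=O(\eta/\delta^2).\tag{3.9}$$

By Section 1d we may assume that $\phi$ is band-limited. Fix a smooth $\chi$, compactly supported in the interior of $B(0,r)$ and equal to one near zero. Put
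$$\Phi(x,y)=\phi(x)P(x,y)\chi(hx,hy).$$
Condition (3.8) implies $\|P\|=O(h^{-C})$. So the Fourier transform of $P\chi(h\,\cdot)$ has $L^1$ norm $O(h^{-C})$, and its $L^1$ norm outside $B(0,1)$ is $O(h^A)$ for every $A$. The same holds for $\Phi$ with $B(0,2)$. The integrals of $\Phi$ against the two convolved measures therefore differ by $O(h^A)$ for every $A$.

Next we remove the convolutions. Write $P(x,y)=P_j(x,(y-U_j(x))/\delta)$, where $\|P_j\|=O(1)$. At a point $z=(x,u_j(x))$ with $|x|\le r/h$, the bounds (3.7), $\|U_j'\|=O(1)$ and the decay of $\phi$ give
$$|\nabla^2\Phi(z+v)|\le C\delta^{-2}(1+|x|)^{-2}(1+|v|/\delta)^C,\qquad v\in\mathbb R^d.$$
For $s\le\eta\le\delta^2$, Taylor's formula and $\mathbb EG=0$ yield
$$|\mathbb E\Phi(z+\sqrt s\,G)-\Phi(z)|\le C\eta\delta^{-2}(1+|x|)^{-2}.$$
A point with $|z|\ge r/h$ is moved into the support of $\Phi$ only if $|G|\ge c/h$, so such points contribute $O(h^A)$. Thus $\int\Phi\,d(\nu-\mu)=O(\eta/\delta^2)$.

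Finally, the cutoff equals one on every branch for $|x|\le c/h$, and the range $|x|>c/h$ contributes $O(h^A)$. By (3.7), replacing $u_j,w_j$ by $U_j,W_j$ costs $O(\eta/\delta)$. This proves (3.9).

*Step 3. Separating the branches.* Let $V$ be one of the $U_j$, and put $\Delta_j=\|U_j-V\|$. Suppose that $\mathcal B$ is a set of indices with $\Delta_j\ge\delta$ for $j\in\mathcal B$ and $\Delta_j=O(\delta)$ for $j\notin\mathcal B$. Number its elements $1,2,\dots$ in increasing order of $\Delta_j$, and define the nonnegative polynomial
$$Q(x,y)=\prod_{j\in\mathcal B}\big(|y-U_j(x)|/\Delta_j\big)^{2^j}.\tag{3.10}$$
Then $Q(x,U_j(x))=0$ for $j\in\mathcal B$, and $\|Q(x,V(x))\|\asymp1$ by Section 1a. Moreover,
$$\|Q(x,U_j(x)+\delta y)\|=\begin{cases}O(1),&j\notin\mathcal B,\\O(\delta^2/\Delta_j^2),&j\in\mathcal B.\end{cases}\tag{3.11}$$
For $j\notin\mathcal B$ every factor is bounded. For $j\in\mathcal B$, the $j$th factor is $O((\delta/\Delta_j)^{2^j})$, the later factors are bounded, and the $i$th factor with $i<j$ is $O((\Delta_j/\delta)^{2^i})$. Since $\sum_{1\le i<j}2^i=2^j-2$, (3.11) follows.

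We may assume that each of $\|U_i-U_j\|$ and $\|U_i-U_j\|/\sqrt\eta$ is bounded or tends to infinity. Boundedness of the second is an equivalence relation on the branches, whose classes we call *clusters*. For a cluster $\mathcal C$ put
$$F_{\mathcal C}=\sum_{j\in\mathcal C}1_{I_j}W_j .$$
This converges almost everywhere, and boundedly on compact sets, to a step function $F_{\mathcal C}^0$.

Apply (3.10) with $V$ taken from $\mathcal C$, with $\mathcal B$ the complement of $\mathcal C$, and with $\delta=\min(1,\min_{j\in\mathcal B}\Delta_j)$. Then $\eta/\delta^2\to0$. For $j\in\mathcal C$ we have $\|U_j-V\|/\delta\to0$. By (3.11), along a subsequence the polynomials $Q(x,U_j(x))$, $j\in\mathcal C$, have a common limit $q\ne0$. Now (3.9) gives $\int\phi qF_{\mathcal C}^0=0$ for every smooth compactly supported $\phi$. Hence $F_{\mathcal C}^0=0$ almost everywhere. This has two consequences.

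(A) No cluster has exactly one central knot, for otherwise $F_{\mathcal C}^0$ would jump at zero.

(B) $F_{\mathcal C}\to0$ uniformly on the part of $[-\theta,\theta]$ outside the convex hull of the central knots of $\mathcal C$. If there are none, this holds on all of $[-\theta,\theta]$.

*Step 4. The uncovered interval.* Let $j_0$ be a branch of $g$ with $0\in I_{j_0}$ and $u_{j_0}(0)=0$, and let $\mathcal C_0$ be its cluster. Choose $J\subset I_{j_0}$ of the form $[0,c_0\varepsilon]$ or $[-c_0\varepsilon,0]$. Take $c_0$ so small that on $J$ all of $|x|$, $|u_j(x)-u_j(0)|$ and $|U_j(x)-U_j(0)|$ are at most $\varepsilon/8$.

By (3.6), a branch of $f$ with $|U_j(0)|\le2\varepsilon/3$ has $I_j\cap J=\emptyset$. Since $\sqrt\eta=o(\varepsilon)$,
$$F_{\mathcal C}\ge0\text{ on }J\quad\text{if }|U_j(0)|\le\varepsilon/2\text{ for some }j\in\mathcal C,\qquad\text{and}\qquad F_{\mathcal C_0}\ge c\text{ on }J.\tag{3.12}$$
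By (B), $\mathcal C_0$ has at least two central knots, and their convex hull contains $J$. We distinguish two cases.

*Step 5. The first case.* Suppose that another cluster $\mathcal C_1$ has a central knot and contains a branch whose polynomial $U$ satisfies $|U(0)|>\varepsilon/2$. By (A), $\mathcal C_0$ and $\mathcal C_1$ have two central knots each, and there are no other knots.

Form $Q$ with $V=U_{j_0}$, $\delta=1$ and $\mathcal B=\{j:\Delta_j\to\infty\}$. For $j\in\mathcal B$ we have $|U_j(0)|\ge c\Delta_j$, because $\|U_j'\|$ and $\|V\|$ are bounded. Hence $Q\ge c$ on the unit ball. Put
$$P=Q\quad\text{if }\mathcal C_1\subseteq\mathcal B,\qquad P=|y-U(x)|^2Q\quad\text{otherwise}.$$
By (3.11), $P$ satisfies (3.8) with $\delta=1$. In both cases $P\ge0$, and
$$\|P(x,U_j(x))\|=O(\eta)\quad(j\in\mathcal C_1),\qquad P(x,U_j(x))\ge c\varepsilon^2\quad(j\in\mathcal C_0,\ x\in J).$$

Choose a fixed smooth compactly supported $\phi$ equal to one near zero. By modifying it away from zero, arrange that its moments over each of $(-\infty,0]$ and $[0,\infty)$ vanish up to the degree of every $P(x,U_j(x))W_j(x)$. Then branches without a knot contribute nothing to (3.9), and those of $\mathcal C_1$ contribute $O(\eta)$. A branch of $\mathcal C_0$ with knot $a$ contributes
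$$\pm\int_a^0P(x,U_j(x))W_j(x)\,dx,$$
where $\pm W_j(a)$ is the jump of $F_{\mathcal C_0}$ at $a$.

The two knots of $\mathcal C_0$ satisfy $a_1\le0\le a_2$ and $J\subseteq[a_1,a_2]$. By (B) and (3.12), the jump is positive at $a_1$ and negative at $a_2$. Both contributions are thus nonnegative, and one of them is at least $c\varepsilon^2|J|$. So (3.9) gives $\varepsilon^3=O(\eta)$, contrary to (3.6).

*Step 6. The remaining case.* Now (3.12) applies to every cluster with a central knot, and by (B) the other clusters contribute $o(1)$ on $J$. Thus
$$F=\sum_j1_{I_j}W_j\ge c\quad\text{on }J.$$
By (3.9) with $P=1$ and $\delta=1$, we have $\int\phi F=O(\eta)$.

List the central knots as $x_1\le\dots\le x_p$, where $2\le p\le4$. On each of $[-\theta,x_1)$ and $(x_p,\theta]$ the function $F$ is a polynomial. Test functions supported in $(-\theta,-\theta/2)$ and in $(\theta/2,\theta)$ show that these two polynomials have norm $O(\eta)$. Next take for $\phi$ a fixed cutoff, supported in $[-\theta,\theta]$ and equal to one near zero, multiplied by $q/\|q\|$. For polynomials $q$ of bounded degree this gives
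$$\int_{x_1}^{x_p}qF=O(\eta\|q\|).\tag{3.13}$$
We also have $J\subseteq[x_1,x_p]$. On each of the outer intervals $(x_1,x_2)$ and $(x_{p-1},x_p)$, the function $F$ equals some $\pm W_j+O(\eta)$. It therefore has constant sign there.

Suppose that $F$ has no zero in any $(x_i,x_{i+1})$. Then there is a $q$ of degree at most two, with leading coefficient $\pm1$ and zeros among the knots, such that $qF\ge0$ almost everywhere on $[x_1,x_p]$. Since $\int_J|q|\ge c\varepsilon^3$ and $\|q\|=O(1)$, (3.13) contradicts (3.6).

Otherwise $p=4$ and $F$ has a zero in $(x_2,x_3)$. Put $\rho=x_3-x_2$. On this middle interval $F$ is a polynomial of degree at most $\ell-2$ with bounded coefficients, so $|F|\le C\rho\to0$ there. Hence $J$ lies in the closure of one of the outer intervals.

If $\rho\le\eta^{1/3}$, choose $q$ among $\pm1$ and $\pm(x-x_2)$ so that $qF\ge0$ on both outer intervals. Then (3.13) gives $c\varepsilon^2\le C\eta+C\rho^2$, again contrary to (3.6).

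If $\rho>\eta^{1/3}$, let $i\ge2$ be the least integer for which $\rho^i\le\eta^{1/3}$ or $i=\ell$. Then $\rho^{i-1}>\eta^{1/3}$, and so $\rho^i>\eta^{2/3}$. Take the Legendre polynomials of $[x_2,x_3]$. By Section 1c, one of $\pm\Pi_{i-1}$, $\pm\Pi_i$, call it $q$, satisfies $qF\ge|F|$ on both outer intervals. On the middle interval $q$ is orthogonal to the polynomials of degree at most $i-2$. The integral of $qF$ over that interval is therefore zero if $i=\ell$, and is $O(\rho^i)=O(\eta^{1/3})$ otherwise. Now (3.13) gives
$$c\varepsilon\le C\eta\rho^{-i}+C\eta^{1/3}\le C\eta^{1/3}.$$
This last contradiction with (3.6) proves the lemma. □

## 4. Proof of Theorem 2

Lemmas 3.1 and 3.2 apply with $\beta=1$ and $\mathcal G=\mathcal H(1,R)$. So it suffices to show that, for small $h$, any two $h$-close curves in $\mathcal H(1,R)$ satisfy
$$d_H(L_f,L_g)\le Ch\log(1/h).\tag{4.1}$$

The estimates (3.4) and (3.5) used only the Lipschitz bound. Choose $A$ such that $\varphi\le1/e$ outside $B(0,A)$, and let $m=\lceil2\log(1/h)\rceil$. If $z\in L_g$ and $\operatorname{dist}(z,L_f)>(Am+1)h$, then
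$$\int\varphi_m(\cdot-z)\,d\lambda_f\le e^{-m}+\mathbb P(|G|\ge h^{-1/2})=O(h^2).$$
This contradicts (3.4) and (3.5). Exchanging $f$ and $g$ gives (4.1). □

**PROOF OF COROLLARY 4.** Choose an integer $R\ge\sigma$ such that $f$ lies in $\mathcal F(\beta,R)$, or in $\mathcal H(1,R)$ for the second assertion. With probability one, $f$ is accepted at level $R$ for all large $n$. Then $\hat R\le R$, and each curve accepted at level $\hat R$ is also accepted at level $R$. Apply Lemma 3.2, followed by Lemma 3.3 or (4.1), to each such curve and $f$. □

## 5. Proof of Theorem 3

Put $m=\lceil4/h_n\rceil$. We combine two lemmas.

**LEMMA 5.1.** *Suppose that $\|f\|_1,\|g\|_1\le\sigma/20$ and that $\mu_f,\mu_g$ have the same moments up to order $m$. For large $n$, uniformly in such pairs, the laws of the two unlabelled samples are within total variation distance $\frac13$.*

**LEMMA 5.2.** *There are $c,C$, depending only on $d,\beta$, such that for large $m$ there are pairs $f,g$ whose measures $\mu_f,\mu_g$ have the same moments up to order $m$, of each of the following kinds:*

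(i) *$f,g\in\mathcal F(\beta,C)$ and $d_H(L_f,L_g)\ge cm^{-(\beta+2)/3}$;*

(ii) *$f,g\in\mathcal H(\beta,C)$ and $d_H(L_f,L_g)\ge c(\log m)/m$.*

Multiply the curves of Lemma 5.2 by $\sigma/(20C)$. They then satisfy the hypotheses of Lemma 5.1 and lie in the required classes for all $R\ge R_0(d,\beta,\sigma)$. No set is at distance less than $d_H(L_f,L_g)/2$ from both trajectories. Any estimator therefore makes an error at least this large with probability at least $\frac14$ under one of the two curves. This gives (2.3) and (2.4).

**PROOF OF LEMMA 5.1.** By scaling let $\sigma=1$. The laws $N(f(j/n),I)$ have pairwise $\chi^2$ divergences at most $e^{1/100}-1$. Let $\bar P_f$ be their average. By Section 1f, the randomly permuted sample is within total variation distance $\frac1{10}$ of $\bar P_f^{\otimes n}$, and likewise for $g$. It remains to show that the squared Hellinger distance between $\bar P_f$ and $\bar P_g$ is $o(1/n)$.

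By joint convexity, the squared Hellinger distance between $\bar P_f$ and $\mu_f*N_1$ is $O(n^{-2})$, and likewise for $g$. That between $\mu_f*N_1$ and $\mu_g*N_1$ is at most their $L^1$ distance. We bound this by the usual moment comparison [see Wu and Yang (2020)]. With $\pi=\mu_f-\mu_g$, the Cauchy–Schwarz inequality relative to $N_1$ gives
$$\|\pi*N_1\|_{L^1}^2\le\iint e^{\langle a,b\rangle}\,d\pi(a)\,d\pi(b)\le4\sum_{j>m}\frac1{j!}=n^{-4+o(1)}.$$
The triangle inequality finishes the proof. □

**PROOF OF LEMMA 5.2.** Fix a smooth simple closed curve $\Gamma$ of unit speed and period $\Lambda$, with $\Gamma(x)=(x,0,\dots,0)$ for $|x|\le2$. We use Section 1e with $\ell=\lceil\beta\rceil$.

Our curves are specified by a path $\gamma$ on an interval $[t_0,t_1]$ and a continuous weight $\omega$ with $\frac12\le\omega\le4$. The curve is $\gamma\circ\vartheta^{-1}$, where
$$\vartheta(t)=\int_{t_0}^t\omega\Big/\int_{t_0}^{t_1}\omega .$$
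Its measure is the normalized image of $\omega\,dt$ under $\gamma$. The lengths $t_1-t_0$ will be bounded above and below, so the speed of the curve is comparable to that of $\gamma$. Its norm $\|\cdot\|_\beta$ is bounded provided that $\|\gamma\|_\beta$ is bounded and, when $\beta>1$, that $\|\omega\|_{\beta-1}$ is bounded.

(i) Let $\varepsilon=am^{-(\beta+2)/3}$, where $a$ is a small constant, and put
$$D=1_{[0,\varepsilon]}-2\cdot1_{[\varepsilon,2\varepsilon]}+1_{[2\varepsilon,3\varepsilon]}.$$
This function is orthogonal to $1$ and $x$. By (1.4) with $\rho=1/m$, for $i\le\ell$ and bounded $u$,
$$\|(S_mD)^{(i)}\|_\infty\le Cm^{i+3}\varepsilon^3,\qquad\|(S_m(1_{[0,\varepsilon]}u))^{(i)}\|_\infty\le Cm^{i+1}\varepsilon\|u\|_\infty .$$
Since $m\varepsilon\le a$, the contraction principle gives a solution of
$$u=S_m(D+1_{[0,\varepsilon]}u).$$
It is supported in $[-1,1]$ and satisfies $\|u^{(i)}\|_\infty\le Ca^3m^{i+1-\beta}$ for $i\le\ell$. In particular $|u|\le\frac12$. When $\beta>1$, interpolation gives $\|u\|_{\beta-1}\le C$. By construction, the moments of
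$$D-u\,1_{\mathbb R\setminus[0,\varepsilon]}\tag{5.1}$$
vanish up to order $m$.

Fix a smooth function $b$ with values in $[1,3]$, equal to $3$ on $(-\infty,2]$ and to $1$ on $[\Lambda-2,\infty)$. Define

- $f$ by the path $\Gamma$ on $[\varepsilon,\Lambda]$ and the weight $b(t)+u(t)+u(t-\Lambda)$;
- $g$ by the path $\Gamma$ on $[2\varepsilon,\Lambda+3\varepsilon]$ and the weight $b(t)$.

Before normalization, the measure of $g$ minus that of $f$ is carried by the first axis and has density (5.1). The total masses agree, and so do the moments up to order $m$.

Both curves belong to $\mathcal F(\beta,C)$. In particular (2.1) holds, because their measures are bounded by a multiple of arc length on $\Gamma$. The curve $g$ covers all of $\Gamma$, whereas $f$ omits the segment $(0,\varepsilon)$ of the axis. Thus $d_H(L_f,L_g)=\varepsilon/2$ for large $m$.

(ii) Let $p=\lfloor(\log m)/6\rfloor$, $\rho=p/m$ and $r=e^{-2-6(\ell+2)}\rho$. Put
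$$V(t)=4\int_{-1}^0K_p(4t-3,4s-3)\,ds .$$
This function is supported in $[\frac12,1]$ and has the same moments as $1_{[-1,0]}$ up to order $p$. By (1.3),
$$\|V^{(i)}\|_\infty\le Cp^{\ell+1}15^p\le C\sqrt m,\qquad i\le\ell .$$
Now set $D(x)=1_{[-r,0]}(x)-V(x/r)$ and $u=S_mD$. The function $D$ is supported in $[-r,r]$ and is orthogonal to the polynomials of degree at most $p$. Also $\|D\|_{L^1}\le Cr\sqrt m\to0$. By (1.4),
$$\|u^{(i)}\|_\infty\le Cm^{\ell+1}e^{-6(\ell+2)p}\to0,\qquad i\le\ell .$$

Fix a smooth nondecreasing $\Theta$ on $[0,2]$ that vanishes on $[0,1]$ and equals $t-1$ near $t=2$. Put
$$X(t)=rt+(\Lambda-2r)\Theta(t),\qquad\kappa=1/(\Lambda-r).$$
Then $X$ increases from $0$ to $\Lambda$, and each of its derivatives is bounded uniformly in $m$. Moreover $X(t)=rt$ on $[0,1]$, and $X'=1/\kappa$ near $2$. Define

- $f$ by the path $\Gamma\circ X$ on $[0,2-\kappa r]$ and the weight $1+\kappa rV(t)$;
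- $g$ by the path $\Gamma\circ X$ on $[0,2]$ and the weight $1-\kappa X'(t)[u(X(t))+u(X(t)-\Lambda)]$.

Both weights tend to $1$ in $C^\ell$, so $f,g\in\mathcal H(\beta,C)$. Before normalization, the measure of $g$ minus that of $f$ is carried by the first axis and has density $\kappa(D-u)$. Its moments vanish up to order $m$. Finally, $g$ covers $\Gamma$ while $f$ omits the segment $(-r,0)$. Hence $d_H(L_f,L_g)=r/2\ge c(\log m)/m$. □

## 6. Remarks

(i) *Random observation points.* All results remain true if the points $j/n$ are replaced by unobserved independent uniform points. The bias in Lemma 3.1 disappears, and Section 1f is no longer needed in Lemma 5.1.

(ii) *Simple arcs.* Requiring the curve to be one-to-one does not improve the rate in (2.3). In Lemma 5.2(i), $f$ is already one-to-one. Add to the second coordinate of $g$ the function $n^{-2}\chi(t)$, where $\chi\ge0$ is smooth, equal to one near zero and supported in a short fixed interval. This makes $g$ one-to-one and changes the law of the sample by $O(n^{-3/2})$ in total variation.

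(iii) *Limitations and questions.* The estimator uses the value of $\beta$, and we give no efficient algorithm for computing it. For $\beta>1$ the constant in Theorem 1 comes from a compactness argument and is not explicit. The lower bounds are proved only for $R\ge R_0$. Steps 5 and 6 in the proof of Lemma 3.3 rely on there being at most four knots, and we have not determined the rate for a union of several arcs.

## References

AKINSHIN, A., BATENKOV, D. and YOMDIN, Y. (2015). Accuracy of spike-train Fourier reconstruction for colliding nodes. arXiv:1502.06932.

BATENKOV, D., GOLDMAN, G. and YOMDIN, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* **10** 515–572.

CAPITAO-MINICONI, J., GASSIAT, É. and LEHÉRICY, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

CHOW, Y. (1987). Estimating trajectories. *Ann. Statist.* **15** 552–567.

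FEFFERMAN, C., IVANOV, S., LASSAS, M. and NARAYANAN, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* **40** 941–963.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

LINDSAY, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17** 722–740.

LO, P. and KHOO, Y. (2024). Method of moments for estimation of noisy curves. arXiv:2410.23220.

RIGOLLET, P. and WEED, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* **8** 691–717.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
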